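# The Exact Price of Wald Inference for Linear Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smooth surrogate losses yield asymptotically normal coefficients for a treatment rule, but the rule may be far worse than the best linear rule. Direct value search competes with the best linear rule, but its coefficients are not normal. We determine exactly how far the two goals can be reconciled. With $p$ covariates per stage, a uniformly asymptotically normal estimator can guarantee regret at most $C$ times that of the best linear regime, plus $a_n\to0$, if and only if $C\ge p+1$ and $\sqrt n\,a_n/\log n\to\infty$. The necessity holds for every estimator, whatever its target or rate of convergence. The bound is attained, for any number of stages, by applying entropy regularization to regimes instead of treatments. The resulting Wald intervals are uniformly valid, including at exceptional laws, with no outcome model, margin condition or smoothness. With two stages, we also show that uniform normality rules out uniformly vanishing regret if the optimal regime is only assumed to be linear along its own treatment path.

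*Key words and phrases:* Dynamic treatment regime, entropy learning, fixed point, non-regularity, oracle inequality.

## 1. Introduction

An investigator who estimates a treatment regime from a multi-stage trial usually wants a rule that treats patients well, and a table of coefficients with reliable standard errors. Jiang et al. (2019) proposed entropy learning to supply both. They replaced the hinge loss of outcome weighted learning (Zhao et al., 2012, 2015) by a logistic loss and derived normal limits for the coefficients of linear rules.

Two difficulties remain. First, the theory requires the density of each score to vanish at the decision boundary. This excludes the exceptional laws, at which later treatments have no effect on some patients and early-stage parameters are non-regular (Robins, 2004; Hirano and Porter, 2012; Laber et al., 2014). Second, as Qiu et al. (2019) and Wager (2019) discussed, the linear minimizer of a surrogate risk need not describe the best linear rule.

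Value search (Zhang et al., 2013; Kitagawa and Tetenov, 2018) comes within $O(n^{-1/2})$ of the best linear rule, but has nonstandard limits (Kim and Pollard, 1990). Normality can be restored by smoothing (Horowitz, 1992; Feng et al., 2021), by quasi-posterior averaging (Jun et al., 2015) or by averaging over subsamples (Shi et al., 2018). These results assume a unique optimum and local smoothness. Liu et al. (2026) obtain root-$n$ normality under further restrictions on the distribution. Laha et al. (2024) prove regret bounds for nonconcave multi-stage surrogates. To our knowledge, it has not been determined which regret guarantees are compatible with uniformly valid Wald inference.

In this paper we answer that question. Relative to value search, normality multiplies the approximation error by exactly $p+1$. It multiplies the estimation error by $\log n$ times an arbitrarily slowly diverging factor. Both losses are unavoidable, and one estimator incurs no more than these. In particular, when the optimal rules are linear, that estimator has nearly root-$n$ regret and uniformly valid Wald intervals, without an outcome model.

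Several ingredients have precedents. Our estimator is a slightly perturbed quasi-posterior mean in the sense of Chernozhukov and Hong (2003), and the prior-mass argument is standard in PAC-Bayesian theory (Catoni, 2007). A factor equal to the dimension arises from Helly's theorem in approximation algorithms for linear inequalities (Amaldi and Kann, 1998). Chase et al. (2023, 2024) used topological arguments to limit replicable learning. What is new here is the uniform normal approximation, the regret bound for the mean, and the matching lower bounds.

Section 2 defines the estimator and Section 3 states the results. Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2. Method

### 2.1 Regret of a linear regime

We observe $n$ independent trajectories $O_1,\dots,O_n$ from a $T$-stage trial with law $P$. At stage $t$, the history $\mathbf S_t$ contains everything recorded before the treatment $A_t\in\{-1,1\}$. The treatment is assigned with known probability $\pi(A_t,\mathbf S_t)$ and is followed by a reward $R_t$.

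Let $\mathbf X_t\in\mathbb R^{p_t}$, $p_t\ge1$, be a function of $\mathbf S_t$, and let $\mathbf X_t^*=(1,\mathbf X_t^\top)^\top$. A vector $\beta=(\beta_1,\dots,\beta_T)\in\mathbb R^D$, $D=\sum_t(p_t+1)$, defines the rules
$$d_t^\beta=\operatorname{sgn}(\beta_t^\top\mathbf X_t^*),\qquad \operatorname{sgn}(0)=-1 .$$
The numbers $T$ and $p_t$ are fixed.

Put $Q_{T+1}=0$ and
$$Q_t(\mathbf S_t,a)=\mathbb E\{R_t+\max_{a'}Q_{t+1}(\mathbf S_{t+1},a')\mid \mathbf S_t,A_t=a\}.$$
Let $\Delta_t=Q_t(\mathbf S_t,1)-Q_t(\mathbf S_t,-1)$. The regret of the stage-$t$ rule is
$$r_t(\beta_t)=\mathbb E\{|\Delta_t|\,I(d_t^\beta\Delta_t<0)\}.$$

Write $w_j=I(A_j=d_j^\beta)/\pi(A_j,\mathbf S_j)$. Following Jiang et al. (2019), define the stage-$t$ value and its unrestricted maximum by
$$V_t(\beta)=\mathbb E\Big\{\Big(\sum_{j\ge t}R_j\Big)\prod_{j\ge t}w_j\Big\},\qquad V_t^*=\mathbb E\max_aQ_t(\mathbf S_t,a).$$
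The total regret and its best linear value are
$$L(\beta)=\sum_{t=1}^T\{V_t^*-V_t(\beta)\},\qquad L^*=\inf_\beta L(\beta).$$

Since $\mathbb E(w_j\mid\mathbf S_j)=1$, telescoping the definition of $Q_j$ gives
$$V_t^*-V_t(\beta)=\sum_{j\ge t}\mathbb E\{w_t\cdots w_{j-1}|\Delta_j|I(d_j^\beta\Delta_j<0)\}. \tag{2.1}$$
Hence $r_t(\beta_t)\le L(\beta)$, and $L^*=0$ if the optimal rules are linear. For a single stage, $L=r_1$ is the usual regret.

### 2.2 Entropy regularization over regimes

Let $\Theta\subset\mathbb R^D$ be the product of the $T$ unit spheres, with uniform probability measure $\mu$. Every linear regime is represented in $\Theta$. Define
$$h_\beta(O)=\sum_{t=1}^T\Big(\sum_{j\ge t}R_j\Big)\prod_{j\ge t}w_j ,$$
so that $Ph_\beta=\sum_tV_t^*-L(\beta)$. Let $\mathbb P_n$ be the empirical measure. Choose $\lambda\ge2$, and set $\kappa=\lambda/\sqrt n$ and $\eta=\kappa^{3/2}$.

**Step 1.** Form the distribution and its mean
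$$\hat\Pi(d\beta)\propto\exp(\lambda\mathbb P_nh_\beta)\,\mu(d\beta),\qquad \hat b=\int\beta\,d\hat\Pi .$$
This distribution maximizes the average of $\mathbb P_nh_\beta$ minus $\lambda^{-1}$ times the relative entropy with respect to $\mu$.

**Step 2.** Measure its spread by the norm
$$\hat N(v)=\int|v^\top(\beta-\hat b)|\,d\hat\Pi .$$
Let $\hat G$ be the inverse of the covariance matrix of the uniform distribution on $\{v:\hat N(v)\le1\}$.

**Step 3.** Draw $\xi\sim N(0,I_D)$ independently of the data, and report
$$\hat\beta=\hat b+\eta\,\hat G^{1/2}\xi\;I\{4(D+1)\eta|\xi|\le1\},\qquad 
\hat\Sigma=\kappa^2\operatorname{Cov}_{\mathbb P_n}(\hat\psi)+\eta^2\hat G, \tag{2.2}$$
where $\hat\psi(O)=\int(\beta-\hat b)h_\beta(O)\,d\hat\Pi$.

We write $\Pi,b,N,G,\psi,\Sigma$ for the same objects with $P$ in place of $\mathbb P_n$. As in entropy learning, the target of inference is the population version of the estimator, here $b=b_\lambda(P)$.

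The perturbation in Step 3 protects against directions in which the influence function degenerates. For fixed $\lambda$ it is of order $n^{-3/4}$ and does not affect the root-$n$ limit.

## 3. Asymptotic Theory for Linear Decisions

We use two conditions, with fixed constants $\pi_0\in(0,1/2]$ and $K\ge1$.

**(A1)** $0\le R_t\le1$ and $\pi(\pm1,\mathbf S_t)\ge\pi_0$ for all $t$.

**(A2)** $\mu\{\beta:L(\beta)\le L^*+\epsilon\}\ge(\epsilon/K)^K$ for all $0<\epsilon<1$.

**Remark 1.** Condition (A2) can be checked from the covariates alone. It holds if each $\mathbf X_t$ has bounded support and bounded density, because $L$ is then Lipschitz on $\Theta$. It also holds if the covariates lie in a fixed finite set, because each linear regime is then produced by an open set of coefficients. Neither condition restricts ties or the shape of the outcome regressions.

### 3.1 Parameter estimation

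Put $\sigma(v)^2=v^\top\Sigma v$ and $\hat\sigma(v)^2=v^\top\hat\Sigma v$.

**Theorem 1.** *Let $2\le\lambda=o(\sqrt n)$. Then*
$$\sup_P\ \sup_{v\ne0}\ \sup_{x\in\mathbb R}\left|P\left\{\frac{v^\top(\hat\beta-b)}{\hat\sigma(v)}\le x\right\}-\Phi(x)\right|\to0,$$
*where $P$ ranges over all laws satisfying (A1). The same holds with $\sigma(v)$ in place of $\hat\sigma(v)$. Moreover, $\hat\sigma(v)\le c\lambda|v|/\sqrt n$ for a constant $c$.*

For fixed $\lambda$, this is root-$n$ inference for a fixed parameter at every stage, uniformly over exceptional and nonexceptional laws.

### 3.2 Regret of the estimated regime

Let $\zeta=\sup_\beta|(\mathbb P_n-P)h_\beta|$.

**Theorem 2.** *Under (A1) and (A2), for every $\lambda\ge2$ and every stage $t$,*
$$r_t(\hat\beta_t)\le(p_t+1)\Big(L^*+6\zeta+\frac{c\log\lambda}{\lambda}\Big),\qquad 
r_t(b_t)\le(p_t+1)\Big(L^*+\frac{c\log\lambda}{\lambda}\Big).$$
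*Also $\mathbb E\zeta\le c/\sqrt n$. The constant $c$ depends only on $D$, $\pi_0$ and $K$.*

By (2.1), $V_1^*-V_1(\hat\beta)\le\sum_t\pi_0^{1-t}r_t(\hat\beta_t)$. Thus, when the optimal rules are linear and $\lambda\le\sqrt n$, the expected loss in overall value is $O(\log\lambda/\lambda)$.

**Remark 2.** Linear entropy learning satisfies no such inequality with a finite factor. Take one stage, $X$ uniform on $[-1,1]$, and $\mathbb E(R\mid X,A)=\{1+A\tau(X)\}/2$. Let $\tau=-1/10$ below $1/2$ and $\tau=1/2$ above it, so that $L^*=0$. The population equation for the intercept is
$$\mathbb E\tanh\{(\beta_0+\beta_1X)/2\}=\mathbb E\tau(X)>0.$$
By symmetry this forces $\beta_0>0$. The limiting rule therefore mistreats the patients near $X=0$.

### 3.3 The price of normality

**Definition.** A possibly randomized estimator $\tilde\beta_n\in\mathbb R^D$ is *uniformly normal* on a class $\mathcal P$ if
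$$\sup_{P\in\mathcal P}\ \sup_v\ \inf_{m\in\mathbb R,\ s\ge0}\ \sup_x\big|P(v^\top\tilde\beta_n\le x)-\Pr(m+sZ\le x)\big|\to0,\qquad Z\sim N(0,1).$$

The centre and scale may depend arbitrarily on $n$, $P$ and $v$. No target, rate or normalization of the coefficients is prescribed.

For the next two results let $p_t=p$ for all $t$. Let $\mathcal P_0$ consist of the following trials, indexed by measurable $\tau:[-1,1]^p\to[-1,1]$:

- The covariate $\mathbf X_1=\dots=\mathbf X_T=X$ is uniform on $[-1,1]^p$, and the treatments are independent fair signs.
- The reward $R_1$ is Bernoulli with mean $\{1+A_1\tau(X)\}/2$, and later rewards are zero.

Let $\mathcal P$ be any class that contains $\mathcal P_0$ and satisfies (A1) and (A2) with common constants. By Remark 1, $\mathcal P_0$ itself is such a class. The following is our main result.

**Theorem 3.** *Let $0\le C<\infty$ and $0<a_n\to0$. There exists an estimator that is uniformly normal on $\mathcal P$ and satisfies*
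$$\mathbb E_P\max_t r_t(\tilde\beta_{n,t})\le C\,L^*(P)+a_n\quad\text{for all }P\in\mathcal P\text{ and all large }n \tag{3.1}$$
*if and only if*
$$C\ge p+1\qquad\text{and}\qquad \frac{\sqrt n\,a_n}{\log n}\to\infty .$$
*When these conditions hold, (2.2) is such an estimator, with $\lambda$ a sufficiently large multiple of $(\log n)/a_n$.*

Without normality, maximizing $\mathbb P_nh_\beta$ gives (3.1) with $C=1$ and $a_n=O(n^{-1/2})$.

The factor $p+1$ is not an artefact of letting the law vary with $n$.

**Proposition 1.** *Let $P\mapsto\beta(P)\in\mathbb R^D$ be continuous in total variation on $\mathcal P_0$. Then some fixed $P\in\mathcal P_0$ has $r_1(\beta_1(P))>0$ and $r_1(\beta_1(P))\ge(p+1)L^*(P)$.*

Thus no loss or estimating equation whose solution depends continuously on the law can improve on $p+1$.

Our benchmark $L^*$ involves all the stage values. It is natural to ask whether the overall value $V_1$ could be used instead. With two stages it cannot, even if an arbitrarily large factor is allowed.

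**Theorem 4.** *There is a one-parameter family $\{P_z:|z|\le1\}$ of two-stage trials satisfying (A1) with the following properties. Under each $P_z$, some linear regime has $V_1(\beta)=V_1^*$. Yet every estimator that is uniformly normal on the family has*
$$\liminf_{n\to\infty}\ \sup_z\ \mathbb E_z\{V_1^*-V_1(\tilde\beta_n)\}>0 .$$

### 3.4 Testing treatment effects

In general the best linear regime is not unique, so its coefficients cannot be the target. When it is unique and $L$ is locally smooth, the same Wald statistics apply to it. This pointwise statement is close to the results of Jun et al. (2015).

**Proposition 2.** *Assume (A1). Suppose $L$ has a minimizer $\beta^\circ\in\Theta$, and its infimum outside each neighbourhood of $\beta^\circ$ exceeds $L^*$. Suppose also that, near $\beta^\circ$,*
$$L(\beta)-L^*=\tfrac12u^\top Hu+O(|u|^3),$$
*where $u$ is the projection of $\beta-\beta^\circ$ on the tangent space of $\Theta$ at $\beta^\circ$, and $H$ is positive definite on that space. If $\lambda/n^{3/8}\to\infty$ and $\lambda=o(\sqrt n)$, then*
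$$v^\top(\hat\beta-\beta^\circ)/\hat\sigma(v)\to N(0,1)$$
*in distribution, for every $v$ with a nonzero tangential component.*

A vector supported on stage $t$ and orthogonal to $\beta_t^\circ$ is tangential. The proposition therefore validates the test that a covariate is absent from the best rule, and the test that a given patient lies on its boundary.

## 4. Discussion

The price in Theorem 3 is paid for reporting one deterministic linear regime with a normal approximation. A regime drawn at random from $\hat\Pi$ has approximation factor one, so by the theorem its coefficients cannot be uniformly normal.

Three limitations should be noted. First, the uniform intervals concern $b_\lambda(P)$, a regime with the guarantee of Theorem 2. We have shown that they cover the best linear regime only under the conditions of Proposition 2. Second, the dimension and horizon are fixed, and the additive constants inherit the exponential dependence of inverse weighting on $T$. Third, the estimator requires numerical integration. We make no claim about efficient computation for large $p$, and we have not studied finite-sample performance.

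## Supplementary Materials

Constants $c,c_1,c_2$ depend only on $D,\pi_0,K$, and $c$ may change between occurrences.

### S1. Two standard facts

Under (A1), $0\le h_\beta\le M:=T^2\pi_0^{-T}$. Each summand of $h_\beta$ is a fixed bounded function times the indicator of a set from a VC class whose index depends only on $D$. The maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives
$$\sup_P\mathbb E\zeta\le c/\sqrt n. \tag{S.1}$$

Suppose the uniform distribution on a convex body in $\mathbb R^D$ has mean zero and identity covariance. Then the body contains the unit ball and lies in the ball of radius $D+1$ (Kannan et al., 1995, Theorem 4.1). With $|v|_G^2=v^\top Gv$, this gives
$$N(v)\le|v|_G\le(D+1)N(v), \tag{S.2}$$
and likewise for $\hat N$ and $\hat G$. Here $N$ and $\hat N$ are norms because $\Pi$ and $\hat\Pi$ have positive densities on $\Theta$, which lies in no hyperplane.

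### S2. Proof of Theorem 1

It suffices to prove convergence along an arbitrary sequence of laws and nonzero vectors $v$. We bound every error relative to $N(v)$, so that no lower bound on the spread of $\Pi$ is needed.

*Expansion.* Let $e(\beta)=\lambda(\mathbb P_n-P)h_\beta$ and $\delta=\sup|e|=\lambda\zeta$. By (S.1), $\delta=O_P(\kappa)=o_P(1)$. When $\delta\le1$,
$$\frac{d\hat\Pi}{d\Pi}=\frac{\exp(e)}{\int\exp(e)\,d\Pi}=1+e-\int e\,d\Pi+O(\delta^2),$$
uniformly in $\beta$. Multiply by $v^\top(\beta-b)$, which has $\Pi$-mean zero, and integrate:
$$v^\top(\hat b-b)=\lambda(\mathbb P_n-P)v^\top\psi+O(\delta^2)N(v). \tag{S.3}$$

Since the density ratio is $1+O(\delta)$, each of
$$|v^\top(\hat b-b)|,\qquad|\hat N(v)-N(v)|,\qquad\sup_O|v^\top\{\hat\psi(O)-\psi(O)\}|$$
is at most $c\delta N(v)$, simultaneously for all $v$. The unit balls of $N$ and $\hat N$ are therefore contained in $\{1+O(\delta)\}$-multiples of each other. Comparing their volumes and second moments gives $|v|_{\hat G}=\{1+O(\delta)\}|v|_G$.

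*Normality.* The indicator in (2.2) equals one with probability tending to one. The variable $Z=v^\top\hat G^{1/2}\xi/|v|_{\hat G}$ is standard normal and independent of the data. By (S.2) and (S.3),
$$v^\top(\hat\beta-b)=\lambda(\mathbb P_n-P)v^\top\psi+\eta|v|_GZ+O_P(\kappa^2)N(v).$$
The sum of the first two terms has variance $\sigma(v)^2$, and $\sigma(v)\ge\eta N(v)$. So the remainder is $O_P(\kappa^{1/2})\sigma(v)$.

We have $|v^\top\psi|\le MN(v)$. Each of the $n$ centred summands, divided by $\sigma(v)$, is therefore bounded by
$$\frac{2M\lambda}{n\eta}=\frac{2M}{\sqrt{n\kappa}}\le2Mn^{-1/4}.$$
Write $Z$ as a sum of $n$ independent $N(0,1/n)$ variables. Lindeberg's theorem then gives $v^\top(\hat\beta-b)/\sigma(v)\to N(0,1)$.

*Standard error.* Suppose a variable is bounded by $B$ in absolute value, with standard deviation $s$ and empirical standard deviation $s_n$. Then $\mathbb E|s_n^2-s^2|\le3Bs/\sqrt n$, and hence $\mathbb E|s_n-s|\le3B/\sqrt n$.

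Apply this to $v^\top\psi$. The bounds above and the triangle inequality give
$$|\hat\sigma(v)-\sigma(v)|=O_P(\kappa n^{-1/2}+\kappa^2+\eta\kappa)N(v)=o_P\{\sigma(v)\}.$$
Slutsky's theorem gives the studentized limit. Finally, $\hat\sigma(v)\le c(\kappa+\eta)\hat N(v)\le c\kappa|v|$. ∎

### S3. Proof of Theorem 2

We first show that $\hat\beta$ lies in the convex hull of nearly best regimes, and then bound the regret on that hull.

Condition (A2) with $\epsilon=1/\lambda$ gives
$$\frac{d\hat\Pi}{d\mu}(\beta)\le J\exp[-\lambda\{L(\beta)-L^*\}],\qquad J=(K\lambda)^K\exp(1+2\lambda\zeta). \tag{S.4}$$

A coordinate of a uniform point on the unit sphere of $\mathbb R^{p_t+1}$ has density at most $c(1-x^2)^{-1/2}$. A unit vector $v\in\mathbb R^D$ has a block of length at least $T^{-1/2}$. Consequently
$$\mu\{|v^\top\beta-a|\le x\}\le c\sqrt x\qquad\text{for all }a\in\mathbb R,\ x>0.$$
The density in (S.4) is at most $J$. Taking $x=(2cJ)^{-2}$ therefore shows that
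$$\hat N(v)\ge c_1J^{-2}\qquad(|v|=1).$$

Let $\mathcal G=\{\beta\in\Theta:L(\beta)\le L^*+u\}$, where $u=(3\log J+c_2)/\lambda$. By (S.4), $\hat\Pi(\mathcal G^c)\le e^{-c_2}J^{-2}$. Choose $c_2$ so large that $2\sqrt T\,\hat\Pi(\mathcal G^c)<\hat N(v)/4$ for every unit $v$.

Because $v^\top(\beta-\hat b)$ has $\hat\Pi$-mean zero and is at most $2\sqrt T$,
$$\frac{\hat N(v)}2=\int\{v^\top(\beta-\hat b)\}_+\,d\hat\Pi<\Big\{\sup_{\beta\in\mathcal G}v^\top(\beta-\hat b)\Big\}_++\frac{\hat N(v)}4 .$$
The truncation in (2.2), together with (S.2), gives $v^\top(\hat\beta-\hat b)\le\hat N(v)/4$. Hence
$$v^\top\hat\beta<\sup_{\beta\in\mathcal G}v^\top\beta\qquad\text{for every unit }v.$$
By the supporting hyperplane theorem, $\hat\beta$ is an interior point of the convex hull of $\mathcal G$.

Fix $t$. If $\hat\beta_t=0$, decrease its intercept slightly. This leaves the rule unchanged and keeps the vector in the hull, so we may assume $\hat\beta_t\ne0$. Carathéodory's theorem for cones in $\mathbb R^{p_t+1}$ gives
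$$\hat\beta_t=\sum_{i=1}^k\alpha_i\beta_t^{(i)},\qquad \alpha_i>0,\quad\beta^{(i)}\in\mathcal G,\quad 1\le k\le p_t+1 .$$

For each patient, the treatment recommended by $\hat\beta_t$ is also recommended by at least one $\beta_t^{(i)}$. Every error of the former is thus an error of one of the latter, and
$$r_t(\hat\beta_t)\le\sum_{i=1}^k r_t(\beta_t^{(i)})\le(p_t+1)(L^*+u).$$
Since $u\le6\zeta+c\log\lambda/\lambda$, the first bound follows. The same argument for $\Pi$, with $\zeta=0$ and no perturbation, gives the second. The bound on $\mathbb E\zeta$ is (S.1). ∎

### S4. Proof of Theorem 3

*Sufficiency.* Take $\lambda=c'(\log n)/a_n$, which tends to infinity and is $o(\sqrt n)$. Theorem 1 gives uniform normality. By Theorem 2, the left side of (3.1) is at most $(p+1)L^*+O(n^{-1/2})+ca_n/c'$. This gives (3.1) when $c'$ is large.

The lower bounds use normality only through the following lemma.

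**Lemma S1.** *Let $\tilde\beta_n$ be uniformly normal on $\mathcal P$. Let $\mathcal Q_n\subset\mathcal P$ and $Y_n=v_n^\top\tilde\beta_n$, with $v_n$ nonrandom. If $\sup_{\mathcal Q_n}P(Y_n\le0)\to0$, then there are numbers $m_n(P)>0$ such that $Y_n/m_n(P)\to1$ in probability, uniformly on $\mathcal Q_n$.*

*Proof.* Choose normal approximations $N(m_n,s_n^2)$ whose errors tend to zero uniformly. Their mass on $(-\infty,0]$ then tends to zero uniformly. Hence $m_n>0$ eventually, and $s_n/m_n\to0$ uniformly. The conclusion holds for these normal laws, and therefore for $Y_n$. ∎

Now let $\tilde\beta_n$ be uniformly normal and satisfy (3.1). On $\mathcal P_0$ we have $\Delta_1=\tau(X)$ and $L=r_1$. Write $f$ for the estimated first-stage affine score, $r(f)$ for its regret, and $a=a_n$.

#### Necessity of $C\ge p+1$

Let $d=p+1$. Choose affinely independent points $x_1,\dots,x_d\in(-1/4,1/4)^p$ with $\sum_ix_i=0$. Let $\mathcal W$ be the probability simplex in $\mathbb R^d$.

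For $q\in\mathcal W$, let $f_q$ be the affine function with $f_q(x_i)=q_i$. Then $f_q(0)=1/d$, so
$$f_q(2x_i)=2q_i-1/d. \tag{S.5}$$

Place balls of a common radius around the inner points $x_i$ and the outer points $2x_i$. Choose the radius so small that the balls are disjoint and inside the cube, and that on each ball every $f_q$ differs from its central value by less than $1/(4d)$. Let $\nu$ be the probability of one ball.

For $w\in\mathcal W$ and $\gamma=\sqrt a$, define $P_w$ by
$$\tau_w=\begin{cases}1&\text{on the inner balls},\\-\gamma w_i&\text{on the }i\text{th outer ball},\\0&\text{elsewhere}.\end{cases}$$

Given $k$, take $q_i=1/(4d)$ for $i\ne k$ and put the remaining mass on $q_k$. By (S.5), the rule $\operatorname{sgn}f_q$ treats all inner balls and leaves every outer ball except the $k$th untreated. Therefore
$$L^*(P_w)\le\nu\gamma\min_kw_k\le\nu\gamma/d. \tag{S.6}$$

Put $y_i=f(x_i)$. If $y_i\le0$, at least half of the $i$th inner ball is untreated, so $r(f)\ge\nu/2$. By (3.1), (S.6) and Markov's inequality, $\sup_wP_w(y_i\le0)\to0$.

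Define $\hat q=y/\sum_iy_i$ when all $y_i>0$, and $\hat q=(1/d,\dots,1/d)$ otherwise. Let $F_n(w)=\mathbb E_w\hat q$. Lemma S1 applies to each $y_i$, and $\hat q$ is bounded. It follows that
$$\sup_w\mathbb E_w|\hat q-F_n(w)|\to0. \tag{S.7}$$

For fixed $n$, the sample law is continuous in $w$ in total variation. Hence $F_n:\mathcal W\to\mathcal W$ is continuous. By Brouwer's theorem, the map sending $w$ to the Euclidean projection of $w+F_n(w)$ on $\mathcal W$ has a fixed point $w^n$. At this point,
$$(w-w^n)^\top F_n(w^n)\le0\qquad\text{for all }w\in\mathcal W.$$
Thus $w^n$ is supported on the largest coordinates of $F_n(w^n)$, and these are at least $1/d$.

By (S.7), with $P_{w^n}$-probability tending to one, all $y_i$ are positive and $\hat q_j\ge3/(4d)$ for every $j$ with $w_j^n>0$. On this event $f$ is a positive multiple of $f_{\hat q}$. By (S.5), it treats the whole of every such outer ball, so $r(f)\ge\nu\gamma$.

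Combining this with (3.1) and (S.6) gives
$$\nu\gamma\{1-o(1)\}\le C\nu\gamma/d+a.$$
Since $a/\gamma\to0$, we conclude that $C\ge d$.

#### Necessity of $\sqrt n\,a_n/\log n\to\infty$

Let $U$ be the first coordinate of $X$, and put $B=2(4C+1)$. For $0\le z\le\bar z:=16Ba$ and large $n$, define $P_z$ by
$$\tau_z(U)=\begin{cases}-1,&U<0,\\1,&0\le U<8a,\\-z,&8a\le U<1/2,\\1,&U\ge1/2.\end{cases}$$
Thresholding $U$ at $0$ shows that $L^*(P_0)=0$. Thresholding at $1/2$ shows that $L^*(P_z)\le4a$.

Let $g(u)=f(u,0,\dots,0)$, and let $r(g)$ be the regret of $\operatorname{sgn}g(U)$. Since $f(u,x)+f(u,-x)=2g(u)$, the two rules agree on at least half of each slice $\{U=u\}$. Hence $r(g)\le2r(f)$, and (3.1) yields
$$\mathbb E_0r(g)\le2a,\qquad\sup_z\mathbb E_zr(g)\le Ba. \tag{S.8}$$

Put $y_1=-g(-\sqrt a)$ and $y_2=g(3/4)$.

- If $y_2\le0$, then $g\le0$ on one side of $3/4$, so $r(g)\ge1/8$.
- If $y_2>0$ and $y_1\le0$, then $g>0$ on $(-\sqrt a,0)$, so $r(g)\ge\sqrt a/2$.

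By (S.8), both $y_1$ and $y_2$ are therefore positive with probability tending to one, uniformly in $z$. On this event the rule treats when $U$ exceeds a threshold $\theta$, where
$$\frac{y_1}{y_2}=\frac{\theta+\sqrt a}{3/4-\theta}.$$
Lemma S1 provides numbers $\phi_n(z)$ such that
$$\log(y_1/y_2)-\phi_n(z)\to0\quad\text{in }P_z\text{-probability, uniformly in }z. \tag{S.9}$$

We first compare the two ends of the family. Under $P_0$, the event $\theta\ge8a$ costs at least $4a$, so by (S.8) it has probability at most $1/2$. Hence $\phi_n(0)\le\frac12\log a+O(1)$. Under $P_{\bar z}$, the event $\theta\le1/4$ costs at least $\bar z/8=2Ba$, so it too has probability at most $1/2$. Hence $\phi_n(\bar z)\ge-O(1)$. Together these give
$$\phi_n(\bar z)-\phi_n(0)\ge\tfrac12\log(1/a)-O(1). \tag{S.10}$$

We next compare neighbouring laws. For large $n$ we have $\bar z\le1/2$, and the one-observation chi-squared divergence between $P_{z'}$ and $P_z$ is at most $2(z-z')^2$. If $|z-z'|\le n^{-1/2}$, the Cauchy–Schwarz inequality gives
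$$P_{z'}(E)\le e\,P_z(E)^{1/2}$$
for every event $E$ determined by the sample and the auxiliary randomization. Thus $\log(y_1/y_2)$ concentrates at both $\phi_n(z)$ and $\phi_n(z')$ under $P_{z'}$. It follows that
$$\omega_n:=\sup_{|z-z'|\le n^{-1/2}}|\phi_n(z)-\phi_n(z')|\to0 .$$

Crossing $[0,\bar z]$ in steps of length at most $n^{-1/2}$ and using (S.10), we obtain
$$\tfrac12\log(1/a)-O(1)\le\omega_n(16Ba\sqrt n+1).$$
Therefore $a\sqrt n/\log(1/a)\to\infty$. When $a\le n^{-1/4}$, we have $\log(1/a)\ge(\log n)/4$. When $a>n^{-1/4}$, we have $a\sqrt n>n^{1/4}$. In both cases $a\sqrt n/\log n\to\infty$. ∎

### S5. Proof of Proposition 1

Use the laws $P_w$ of Section S4 with $\gamma=1/2$. Let $y_i(w)$ be the score of $\beta_1(P_w)$ at $x_i$.

If some $y_i(w)\le0$, the regret at that $w$ is at least $\nu/2$. Otherwise, $w\mapsto y(w)/\sum_iy_i(w)$ is a continuous map of $\mathcal W$ into itself. The same fixed-point argument then gives a $w$ with regret at least $\nu\gamma=\nu/2$. In either case, (S.6) gives $(p+1)L^*(P_w)\le\nu/2$. ∎

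### S6. Proof of Theorem 4

Let $X$ and $W$ be independent and uniform on $[-1,1]$, observed at stages 1 and 2 respectively. The treatments are independent fair signs. Take $\mathbf X_1=X$ and $\mathbf X_2=(X,W,A_1,A_1X,A_1W)$, so that each first-stage arm has its own affine second-stage score. The rewards are conditionally independent Bernoulli variables with means
$$\frac12+\frac z4A_1\operatorname{sgn}X\qquad\text{and}\qquad\frac12-\frac14I\{A_2\ne\operatorname{sgn}(W-\tfrac12\operatorname{sgn}X)\}.$$
The overall regret of a regime $(d_1,d_2)$ is
$$\frac{|z|}2P\{d_1\ne\operatorname{sgn}(zX)\}+\frac14P\{d_2\ne\operatorname{sgn}(W-\tfrac12\operatorname{sgn}X)\}, \tag{S.11}$$
where $d_2$ is evaluated at $A_1=d_1$.

Suppose the sign of an affine function of $(x,w)$ agrees almost everywhere with $\operatorname{sgn}(w\mp1/2)$ on $I\times[-1,1]$, where $I$ is an interval of positive length. Then the function is a positive multiple of $w\mp1/2$. So if (S.11) vanishes, neither first-stage arm contains intervals on both sides of zero. Up to null sets, the linear regimes with zero regret are therefore exactly
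$$d_1=\operatorname{sgn}X,\quad d_2=\operatorname{sgn}(W-A_1/2)\qquad(z\ge0),$$
$$d_1=-\operatorname{sgn}X,\quad d_2=\operatorname{sgn}(W+A_1/2)\qquad(z\le0).$$

Let $g(x,w)$ be the estimated second-stage score in the arm $A_1=1$. Put $y_1=g(0,1)$ and $y_2=-g(0,-1)$. At the two regimes above, $y_1$ and $y_2$ are positive, with ratio $y_1/y_2$ equal to $1/3$ and $3$ respectively.

Normalize the first-stage score and the two arm-specific scores separately, replacing a zero score by the constant $-1$. Then (S.11) is a continuous function of $z$ and these three scores on a compact set. It is therefore bounded away from zero outside any neighbourhood of its zero set.

Suppose the maximal expected regret tends to zero along a subsequence. Along it, uniformly in $z$ and with probability tending to one, $y_1$ and $y_2$ are positive and their ratio is within $1/10$ of either $1/3$ or $3$. Moreover, $P_1(y_1>y_2)\to0$ and $P_{-1}(y_1>y_2)\to1$.

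By continuity in $z$, there is $z_n$ with $P_{z_n}(y_1>y_2)=1/2$. Under $P_{z_n}$, the ratio is near each of $1/3$ and $3$ with probability tending to $1/2$. But Lemma S1 implies that the ratio, divided by a nonrandom number, tends to one in probability. This is a contradiction. ∎

### S7. Proof of Proposition 2

Use $u$ as a local coordinate on a small ball around $\beta^\circ$. The $\Pi$-mass outside this ball is exponentially small in $\lambda$. Inside it, $\mu$ has density proportional to $1+O(|u|^2)$. For a sufficiently small ball, the unnormalized density of $\Pi$ therefore differs from $\exp(-\lambda u^\top Hu/2)$ by at most a constant times
$$(|u|^2+\lambda|u|^3)\exp(-\lambda u^\top Hu/4).$$

The Gaussian term is even. Integration gives $\int u\,d\Pi=O(\lambda^{-1})$ and $\int|u|^2d\Pi=O(\lambda^{-1})$. It also shows that $\sqrt\lambda\,u\to N(0,H^{-1})$ in distribution under $\Pi$.

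Since $\beta-\beta^\circ=u+O(|u|^2)$ on the ball, we obtain $|b-\beta^\circ|=O(\lambda^{-1})$. By Fatou's lemma, $\liminf\sqrt\lambda\,N(v)>0$. Hence
$$\frac{|v^\top(b-\beta^\circ)|}{\sigma(v)}\le\frac{O(\lambda^{-1})}{\eta N(v)}=O\Big(\frac{n^{3/4}}{\lambda^2}\Big)\to0 .$$
The result follows from Theorem 1 and the convergence $\hat\sigma(v)/\sigma(v)\to1$ shown in Section S2. ∎
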